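# Eliminating Majority Illusion with Secret Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node of a social network is under majority illusion if most of its neighbours vote for the losing party. The fewest edge alterations that free every node can be found in polynomial time, but those alterations reveal how people voted. We study the cost of keeping the votes $\varepsilon$-differentially private, for fixed $\varepsilon$, when the winner has a strict majority. Let $\kappa=\coth(\varepsilon/2)$, and let $D$ be the losing party's lead summed over the neighbourhoods in which it leads. For any fixed $\delta>0$, we give a private polynomial-time mechanism that frees every node with high probability. On a network with $n$ nodes and $m$ edges it makes $(\kappa+\delta)D+O(\sqrt{nm\log n}+n\log n)$ alterations in expectation. The coefficient $\kappa$ is optimal, and an additive term of order $\sqrt{nm}$ is unavoidable. With an additive error of $\delta n^2$ for arbitrarily small $\delta$, the best private approximation ratio is asymptotic to $4/\varepsilon$ as $\varepsilon\to0$. It is asymptotic to $4/\varepsilon^2$ if edges may only be added, or only be removed.

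## 1 Introduction

People judge public opinion by looking at their friends, and their friends can be a poor sample. Model an election by a graph whose nodes vote blue or red, with blue the strict majority. A node is under *majority illusion* [15] if it has more red neighbours than blue ones. Dippel, Dupré la Tour, Niu, Roy and Vetta [3] showed how to free every node from illusion, in polynomial time, by altering as few edges as possible.

Their algorithm for the general problem rests on a structural lemma: some optimal solution adds only edges between blue nodes and removes only edges between red nodes. The algorithm returns a solution of this form. Consequently, anyone who compares the old network with the new one learns the vote of every node that was touched.

Some leakage appears inevitable, since an alteration is useful only because of the colours at its ends. Moreover, a planner who is unsure of a colour may add an edge that helps one end and pushes the other into illusion. Can illusion be completely eliminated while the ballots stay secret? If so, at what price?

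### 1.1 The Private Illusion Elimination Problem

As in [3], there are three variants. In MIAE edges may only be added, in MIRE they may only be removed, and in MIE both operations are allowed. We write $\mathrm{OPT}$ for the non-private optimum of the variant under discussion.

A *mechanism* takes a public graph $G$ and an arbitrary colouring, and outputs a random graph $G'$ using the permitted operations. Its *cost* is the expected number of altered pairs. It is *$\varepsilon$-private* [4] if changing one vote changes the probability of each output by a factor of at most $\exp(\varepsilon)$. It is *valid* if, whenever blue is the strict majority, with probability at least $1-1/n$ no node is under illusion in $G'$.

> **Private Illusion Elimination**
> **Input:** A public graph $G$ with $n$ nodes and $m$ edges, and a secret colouring.
> **Question:** How small can the cost of a valid $\varepsilon$-private mechanism be?

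All cost guarantees concern inputs with a strict blue majority. The *price of secrecy* of a variant is the infimum of those $\alpha$ such that, for every $\delta>0$, some valid $\varepsilon$-private mechanism has cost at most $\alpha\,\mathrm{OPT}+\delta n^2$ for all large $n$.

### 1.2 Our Contributions

Let $\kappa=\coth(\varepsilon/2)$, so $\kappa\sim2/\varepsilon$ as $\varepsilon\to0$. The *deficit* of a node is its number of red neighbours minus its number of blue neighbours, or zero if this is negative. Let $D$ be the total deficit, and put
$$\mathcal E=\sqrt{nm\log n}+n\log n .$$

First, we show that in MIE a unit of deficit costs exactly $\kappa$ alterations in the worst case. For fixed $\varepsilon,\delta>0$, a valid $\varepsilon$-private mechanism has cost at most $(\kappa+\delta)D+O(\mathcal E)$ on every network (Theorem 5). The coefficient $\kappa$ cannot be lowered, even with an additive term $o(n^2)$ (Theorem 12). Whatever constant replaces $\kappa$, an additive term $\Omega(\sqrt{nm})$ is needed once the average degree exceeds a constant (Theorem 14).

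Second, we bound the price of secrecy for all three variants.

| Variant | Lower bound | Upper bound | As $\varepsilon\to0$ |
|---|---|---|---|
| MIE | $2\kappa-1$ | $2\kappa$ | $\sim4/\varepsilon$ |
| MIAE, MIRE | $\kappa^2$ | $\kappa^2+4\kappa$ | $\sim4/\varepsilon^2$ |

Thus secrecy separates problems that are all exactly solvable without it. For large $\varepsilon$, the price for MIE is $1+\Theta(\exp(-\varepsilon))$ (Theorems 6 and 12).

Our mechanisms run in polynomial time for fixed parameters, and they only ever see noisy reports of the votes. The lower bounds apply even to a trusted planner with unlimited computing power.

Section 2 contains preliminaries. Section 3 treats MIE, and Section 4 treats MIAE and MIRE. The lower bounds are in Section 5.

### 1.3 Related Work

The closest work is [3], which solves the three non-private problems through $b$-matchings. Grandi et al. [7] introduced elimination by edge alterations and proved that partial elimination is NP-complete. Other work eliminates illusion by recolouring nodes [5, 14] or deleting them [6]. We know of no earlier treatment of privacy for these problems.

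Gupta et al. [8] study private combinatorial optimization, and Hsu et al. [13] study private linear programming. The solvers in [13] for private constraints may violate some constraints, or satisfy them only approximately. Here every constraint must hold, although one vote can enter nearly all of them. Rutter, Liu and Rahimian [16] privately estimate statistics of labelled networks, but do not alter the network.

We borrow several tools. Our noisy reports are Warner's randomized response [18]. Lemma 4 adapts the iterative construction used in private query release [9, 10] and multicalibration [12]. Theorem 14 combines the packing method [11] with random queries in the style of Dinur and Nissim [2].

## 2 Preliminaries

Write $\sigma_v=+1$ if $v$ is blue and $\sigma_v=-1$ if it is red. For a vector $x$, let $x(S)=\sum_{u\in S}x_u$, and for a real $t$ let $t^+=\max(t,0)$. The *surplus* of $v$ is $s(v)=\sigma(\Gamma(v))$, where $\Gamma(v)$ is its neighbourhood. Its deficit is $\operatorname{def}(v)=(-s(v))^+$.

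Let $e_{uv}=+1$ if $uv$ is a non-edge and $e_{uv}=-1$ if it is an edge. Altering $uv$ changes $s(v)$ by $e_{uv}\sigma_u$. Put $S_v^e=\{u\ne v:e_{uv}=e\}$.

**Observation 1.** *If blue is the strict majority, then $e\,\sigma(S_v^e)\ge-s(v)$ for both signs $e$.*

*Proof.* For $e=-1$ this is an equality. For $e=+1$, use $\sigma(V\setminus v)\ge0$. ∎

**Observation 2.** *In every variant $D\le2\,\mathrm{OPT}$. In MIE, $\mathrm{OPT}\le D$.*

*Proof.* An alteration changes two surpluses by one each. For the second claim, Observation 1 lets each $v$ choose $\operatorname{def}(v)$ pairs $uv$ with $\sigma_u=\sigma_v=e_{uv}$. Altering such a pair helps both ends. ∎

A *poll* with budget $\varepsilon'$ has *correlation* $\rho=\tanh(\varepsilon'/2)$. Each node independently reports $\tau_u=\sigma_u$ with probability $(1+\rho)/2$, and otherwise lies. For $a=\pm1$,
$$\Pr(\tau_u=a)=\frac{1+\rho a\sigma_u}{2},\qquad \sigma_u\Pr(\tau_u=a)=\frac{\sigma_u+\rho a}{2}.\tag{1}$$
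A mechanism is $\varepsilon$-private if it sees the votes only through independent polls whose budgets sum to at most $\varepsilon$. All our mechanisms have this form.

If a vector $x$ is fixed before the poll, Hoeffding's inequality gives
$$|\langle x,\tau/\rho-\sigma\rangle|\le\Lambda\|x\|_2,\qquad \Lambda=4\sqrt{\ln n}/\rho,\tag{2}$$
except with probability $2n^{-8}$. Each mechanism relies on $O(n)$ instances of (2), and we assume that they hold. The exceptional event adds $O(n^{-7})$ to the failure probability and $o(1)$ to every expected cost or deficit. We also assume that $n$ is large. For small $n$, output the empty graph, or the complete graph for MIAE.

Applying (2) to the neighbourhoods, one poll gives integers
$$0\le d_v\le\operatorname{def}(v)\le r_v\quad\text{with}\quad\sum_v(r_v-d_v)\le2\Lambda\sum_v\sqrt{\deg v}=O(\mathcal E).\tag{3}$$

## 3 Private Majority Illusion Elimination (MIE)

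### 3.1 A First Attempt

A single poll identifies a random graph in which every node has a large surplus. Our first mechanism moves each node part of the way towards that graph.

**Lemma 1.** *For each $\varepsilon>0$ there is a valid $\varepsilon$-private polynomial-time mechanism for MIE with cost $O(D+\mathcal E)$. The implied constant depends only on $\varepsilon$.*

*Proof.* Take one poll, compute the numbers $r_v$ of (3), and let $P=\{u:\tau_u=+1\}$. By (2) with $x=\sigma$,
$$\sigma(P)=\tfrac12\big(\sigma(V)+\langle\sigma,\tau\rangle\big)\ge\rho n/3.$$
Put $g_{uv}=|P\cap\{u,v\}|/2$ and $a=\rho/8$. Every $v$ satisfies
$$\sum_{u\ne v}g_{uv}\sigma_u=\tfrac12\sigma(P\setminus v)+\tfrac12\mathbf 1[v\in P]\,\sigma(V\setminus v)\ge an.$$
Define
$$h=\frac{8}{an}\sum_ur_u+\frac{51\ln n}{a^2},\qquad\theta_v=\min\Big\{1,\frac{2r_v+h}{an}\Big\}.$$
Independently *redraw* each pair $uv$ with probability $\max(\theta_u,\theta_v)$. A redrawn pair becomes an edge with probability $g_{uv}$, and a non-edge otherwise. The cost is at most $n\sum_v\theta_v=O(D+\mathcal E)$.

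Fix $v$ and let $X=\sum_u(\theta_u-\theta_v)^+$. If $\theta_v=1$ then $X=0$. Otherwise $X\le h/4$ and $a\theta_vn=2r_v+h$. In both cases the new surplus has mean at least
$$(1-\theta_v)s(v)+a\theta_vn-X\ge a\theta_vn/2.$$
Its variance is at most $\theta_vn+X\le2\theta_vn$. By Bernstein's inequality it is negative with probability at most $\exp(-a^2\theta_vn/17)\le n^{-3}$. A union bound gives validity. ∎

For small $\varepsilon$, this proof gives a coefficient of $D$ of order $\kappa^2$. We will therefore use Lemma 1 only to remove a small residual deficit.

### 3.2 A Second Attempt

We give each node two *plans*, one that adds edges and one that removes them. Each repairs the node's own deficit at the desired rate.

A preliminary poll supplies the numbers $d_v$ of (3). For each $v$ and sign $e$, it also supplies an estimate $\hat z$ of $z=e\,\sigma(S)$, where $S=S_v^e$, with error $O(\sqrt{|S|\log n})$. If $d_v>0$ then $z\ge d_v$ by Observation 1, so we may take $\hat z\ge d_v$.

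Let $\tau$ be a fresh *main poll* with correlation $\rho$. The plan $(v,e)$ *marks* nodes as follows.

- If $d_v=0$, it marks nothing.
- If $\rho|S|\le d_v$, it marks all of $S$.
- Otherwise, it marks each $u\in S$ with $\tau_u=e$ independently, with probability $p=2d_v/(\rho|S|+\hat z)\le1$.

The *gain* of the plan is the sum of $e\sigma_u$ over the marked nodes.

**Lemma 2.** *Up to an error $O(\sqrt{d_v\log n})$, each plan of $v$ has expected gain at least $d_v$ and marks at most $d_v/\rho$ nodes in expectation.*

*Proof.* Only the third case needs an argument. By (1), the expected gain is $p(\rho|S|+z)/2$, and the expected number of marks is $p(|S|+\rho z)/2$. With $\hat z$ in place of $z$, the first equals $d_v$ and the second is at most $d_v/\rho$. Since $p|S|\le2d_v/\rho$ and $p\le1$, the substitution changes them by $O(p\sqrt{|S|\log n})=O(\sqrt{d_v\log n})$. ∎

The difficulty is the effect on the marked nodes. They are harmed if a red node adds edges or a blue node removes them. We let the choice of plan depend on the node's report and on a vector $\mu\in\mathbb R^V$, chosen before the main poll. Node $v$ follows the plan with sign
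$$\operatorname{sign}(\mu_v+\rho\tau_v),$$
where $\operatorname{sign}(0)=+1$. A pair is altered if at least one end marks the other. Call the resulting graph $G_1$.

Let $y_{uv}(b,a)$ be the probability that $v$ marks $u$ and $u$ does not mark $v$, given $\tau_u=b$ and $\tau_v=a$. Define a $2n\times n$ matrix $Q=Q(\mu)$ by
$$Q_{(u,b),v}=\frac{e_{uv}}2\sum_{a=\pm1}y_{uv}(b,a),$$
with zero entries when $u=v$. It can be computed from $G$, $\mu$ and the preliminary poll.

Let $w_{vu}$ be the probability that the plan $(v,e_{uv})$ marks $u$ when $\tau_u=e_{uv}$. Then $\sum_uw_{vu}\le4d_v/\rho$ and $|Q_{(u,b),v}|\le w_{vu}\le1$. Hence, for every $\mu$, the absolute values in column $v$ of $Q$ sum to at most
$$\omega_v=8d_v/\rho.$$
Put $\Omega=\sum_v\omega_v$, so $\Omega\le8D/\rho=O(m)$.

**Lemma 3.** *Producing $G_1$ costs at most $D/\rho+O(\mathcal E)$. Its expected total deficit is at most $\|Q(\mu)(\sigma-\mu)\|_1+O(\mathcal E)$.*

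*Proof.* The plans of $v$ do not depend on $\tau_v$, so Lemma 2 gives the first claim.

Fix $u$ and condition on $\tau_u=b$. The pairs marked by $u$ raise its expected surplus by at least $d_u-O(\sqrt{d_u\log n})$. By (1), the other altered pairs contribute
$$\sum_v\sum_ay_{uv}(b,a)\,e_{uv}\frac{\sigma_v+\rho a}{2}=\big(Q(\sigma-\mu)\big)_{u,b}+\sum_v\sum_ay_{uv}(b,a)\,e_{uv}\frac{\mu_v+\rho a}{2}.$$
The last sum is non-negative, because $y_{uv}(b,a)>0$ forces $e_{uv}=\operatorname{sign}(\mu_v+\rho a)$.

Given $\tau_u$, the changes on different pairs at $u$ are independent. So the new surplus has variance at most $W_u=\sum_v(w_{uv}+w_{vu})$. The expected new deficit of $u$ is therefore at most
$$\operatorname{def}(u)-d_u+O(\sqrt{d_u\log n})+\big|\big(Q(\sigma-\mu)\big)_{u,b}\big|+\sqrt{W_u}.$$
Average over $b$ and sum over $u$, using (3), Cauchy–Schwarz and $\sum_uW_u\le\Omega$. ∎

### 3.3 A Polynomial Time Mechanism

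Privacy prevents us from making $\mu$ close to $\sigma$. However, Lemma 3 requires only that $\mu$ resemble $\sigma$ on the rows of its own matrix $Q(\mu)$. An arbitrarily small privacy budget suffices for this.

**Lemma 4.** *For any fixed $\gamma,\varepsilon_0>0$, polls of total budget $\varepsilon_0$ suffice to find, in polynomial time, a vector $\mu$ with $\|Q(\mu)(\sigma-\mu)\|_1\le\gamma\Omega+O(\mathcal E)$.*

*Proof.* Assume $\Omega>0$. Divide the budget equally among $T=\lceil\gamma^{-2}\rceil$ polls, and start with $\mu=0$. In each round, use a fresh poll to compute an estimate $f$ of $Q(\mu)(\sigma-\mu)$. By (2), its $\ell_1$ error is at most
$$\Lambda\sum_i\|Q_i\|_2\le\Lambda\sum_i\sqrt{\|Q_i\|_1}\le\Lambda\sqrt{2n\Omega}=:E_0=O(\mathcal E),$$
where the $Q_i$ are the rows of $Q$. If $\|f\|_1\le\gamma\Omega+E_0$, return $\mu$, which has the required property.

Otherwise let $g=Q^{\mathsf T}\operatorname{sign}(f)$. Then $|g_v|\le\omega_v$ and $\langle g,\sigma-\mu\rangle>\gamma\Omega$. Add $\gamma g_v/\omega_v$ to $\mu_v$ whenever $\omega_v>0$. The potential $\sum_v\omega_v(\sigma_v-\mu_v)^2$ changes by at most
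$$-2\gamma\langle g,\sigma-\mu\rangle+\gamma^2\Omega<-\gamma^2\Omega.$$
The potential starts at $\Omega$ and is non-negative, so we stop within $T$ rounds. If an inaccurate poll prevents this, return any vector. ∎

**Theorem 5.** *For fixed $\varepsilon,\delta>0$ there is a valid $\varepsilon$-private polynomial-time mechanism for MIE with cost at most $(\kappa+\delta)D+O(\mathcal E)$. In particular, the price of secrecy for MIE is at most $2\kappa$.*

*Proof.* Give the main poll a budget $\varepsilon_1<\varepsilon$ for which $1/\rho\le\kappa+\delta/2$. Give $\varepsilon_0=(\varepsilon-\varepsilon_1)/3$ to each of the preliminary poll, Lemma 4 and Lemma 1. Let $C$ be the constant of Lemma 1 for budget $\varepsilon_0$, and choose $\gamma$ with $8C\gamma/\rho\le\delta/2$.

Find $\mu$ by Lemma 4 and construct $G_1$. This costs at most $(\kappa+\delta/2)D+O(\mathcal E)$, and leaves expected deficit at most $8\gamma D/\rho+O(\mathcal E)$.

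Now apply Lemma 1 to $G_1$, which ensures validity. The graph $G_1$ has $O(m+n\log n)$ edges in expectation. By Jensen's inequality, this last step costs at most $\delta D/2+O(\mathcal E)$. The bound on the price follows from Observation 2. ∎

### 3.4 Weak Secrecy

When lies are rare, we can also exploit the matchings that underlie the exact algorithm of [3].

**Theorem 6.** *There is an absolute constant $C$ such that, for $\varepsilon\ge3$, some valid $\varepsilon$-private polynomial-time mechanism for MIE has cost at most $(1+C\exp(-\varepsilon))\mathrm{OPT}+O(\mathcal E)$.*

*Proof.* Call $uv$ *$\tau$-aligned* if $\tau_u=\tau_v=e_{uv}$. Let $\nu$ be the maximum size of a set of $\sigma$-aligned pairs with at most $\operatorname{def}(v)$ pairs at each $v$. In an optimal solution, let each $v$ select $\operatorname{def}(v)$ alterations that help it. The pairs selected twice are $\sigma$-aligned, so $\mathrm{OPT}\ge D-\nu$.

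Compute the $d_v$ of (3) with budget $1$. Take a poll $\tau$ with budget $\varepsilon-2$, in which a node lies with probability $\eta\le\exp(2-\varepsilon)$. Find a largest set $F$ of $\tau$-aligned pairs with at most $d_v$ at each $v$. This is a maximum simple $b$-matching problem, which is solvable in polynomial time [17].

Let $Y_v$ be the set of $\tau$-aligned pairs at $v$. Each $v$ picks $d_v-\deg_F(v)$ pairs of $Y_v\setminus F$ uniformly at random, or all of them if there are too few. Alter $F$ and the picked pairs.

From a set attaining $\nu$, discard the pairs at liars and then any excess over the bounds $d_v$. This shows that $\mathbb E|F|\ge\nu-\eta D-(D-\sum_v d_v)$. The cost is thus at most $\sum_vd_v-\mathbb E|F|\le\mathrm{OPT}+\eta D$.

Altering $uv$ helps $v$ unless $u$ lied. Hence the remaining deficit is at most
$$O(\mathcal E)+\sum_v(d_v-|Y_v|)^++2\,\big|\{(u,v):uv\text{ is altered and }u\text{ lied}\}\big|.$$
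Pairs that lie in $F$, or were picked by the liar $u$, contribute at most $\eta D$ to the last set in expectation.

Now fix $v$ with $d_v>0$, and condition on $\tau_v=e$. Suppose $S_v^e$ has $g$ nodes of colour $e$ and $b$ of the other colour. Observation 1 gives $g\ge b+d_v$, so $\mathbb E(d_v-|Y_v|)^+\le\eta d_v$. Given $\tau$, node $v$ picks each pair of $Y_v$ with probability at most $d_v/|Y_v|$. The expected number of liars it picks is therefore at most
$$d_v\,b\eta\;\mathbb E\frac1{1+\operatorname{Bin}(g,1-\eta)}\le\frac{d_v\,b\eta}{(g+1)(1-\eta)}\le2\eta d_v.$$
So the expected remaining deficit is at most $7\eta D+O(\mathcal E)$. Finish with Lemma 1 at budget $1$, and use $D\le2\,\mathrm{OPT}$. ∎

## 4 Private Addition and Removal Elimination (MIAE and MIRE)

We treat the two restricted variants together. For MIRE let $H=G$, $\chi=\sigma$ and $c=0$. For MIAE let $H$ be the complement of $G$, and let $\chi=-\sigma$ and $c=\sigma(V)$. In both cases:

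- an alteration deletes an edge of $H$;
- the surplus of $v$ is within one of $c+\chi(\Gamma_H(v))$;
- a node that is isolated in $H$ is not under illusion.

Let $D_+$ be the total deficit of the nodes with $\chi_v=+1$. A deletion helps at most one such node, so $D_+\le\mathrm{OPT}$.

Lemma 1 uses both operations and is no longer available. Instead we pass to a model of bounded size, using the algorithmic regularity lemma in the following standard form. Here $e_H(S,T)$ counts the adjacent ordered pairs in $S\times T$.

**Theorem 7** ([1]). *For fixed $\zeta>0$ and large $n$, one can find in polynomial time a partition of $V$ into a bounded number of non-empty classes $V_i$, and symmetric densities $h_{ij}\in[0,1]$, such that*
$$\sum_{i,j}\ \max_{S\subseteq V_i,\,T\subseteq V_j}\big|e_H(S,T)-h_{ij}|S||T|\big|\le\zeta n^2.$$

Take a poll $\tau$ of $\chi$, with correlation $\rho$, and put $K=1/\rho$ and $n_i=|V_i|/n$. The poll gives estimates $\mu_i\in[-1,1]$ of the mean of $\chi$ on $V_i$, and $\hat c\ge0$ of $c/n$. Split each class into two *cells* $(i,a)=\{v\in V_i:\tau_v=a\}$, and define
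$$\pi_{(i,a)}=n_i\frac{1+\rho a\mu_i}{2},\qquad q_{(i,a)}=n_i\frac{\mu_i+\rho a}{2}.$$
By (2), each cell $J$ has $|J|=n\pi_J+o(n)$ and $\chi(J)=nq_J+o(n)$.

In the *model*, cells are joined with densities $f_{IJ}$, initially those of their classes. The surplus of $I$ is $\hat c+\sum_Jf_{IJ}q_J$. Lowering its densities by amounts $r_J$ deletes *weight* $\sum_Jr_J\pi_J$, and is charged $\pi_I$ times that weight.

Fix $\beta\in(0,1)$. A cell $(i,a)$ is *good* if $\mu_i+\rho a\ge\beta$, and *spare* otherwise. The *cautious surplus* is computed with $\min(q_J,0)$ in place of $q_J$ for each spare cell. It underestimates the surplus by at most $\beta$, and deleting edges to spare cells never lowers it.

**Lemma 8.** *Consider a row with density $h_j$ to both cells of each class $j$, and with deficit $d$. By deleting weight at most $K(d+4\beta)$, we can either reach cautious surplus at least $\beta^2$ while deleting only edges to spare cells, or delete every edge. The second alternative is used only if the good cells contribute less than $\beta^2$ to the surplus.*

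*Proof.* Let $t$ be $\beta^2$ minus the cautious surplus, and assume $t>0$. Put $S=\sum_jh_jn_j$ and $z=-\sum_jh_jn_j\mu_j$. Then $t\le z-\hat c+2\beta$, so $t\le d+2\beta$ and $z\ge t-2\beta$.

Deleting all edges to spare cells of the form $(j,-1)$ raises the cautious surplus by at least $M=(\rho S+z)/2$. These edges have weight at most
$$(S+\rho z)/2=KM-(K-\rho)z/2\le K(M+\beta).$$
If $M\ge t$, delete a fraction $t/M$ of them.

If $M<t$, then $S\le K(t+2\beta)$, so we can afford any deletion. Delete all edges to spare cells if the good cells contribute at least $\beta^2$. Otherwise delete every edge. ∎

Let $d_i$ be the model deficit of class $i$. Put $\bar D=\sum_in_id_i$ and $\bar D_+=\sum_in_id_i(1+\mu_i)/2$.

**Lemma 9.** *At a charge of at most $2K\bar D+K^2\bar D_++O(K^2\beta)$, we can lower the densities symmetrically so that every cell is isolated or has surplus at least $\beta^2$.*

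*Proof.* Call a class *light* if it has a good cell. While some light class $i$ has $0<\sum_{j\text{ light}}h_{ij}n_j<2\beta$, delete its edges to light classes. This happens at most once per class, so it costs $O(\beta)$ and changes $\bar D$ and $\bar D_+$ by $O(\beta)$. Update $h_{ij}$ and $d_i$. Every light class now either has no light neighbour, or receives at least $\beta^2$ from good cells.

First, apply Lemma 8 to the row of each light class $i$. Let $r_{iJ}$ be the density deleted towards the cell $J$, and apply this deletion to both cells of $i$. By the preceding paragraph, $r_{iJ}=0$ whenever $J$ is good. Put $r_{iJ}=0$ if $i$ is not light.

Second, for each spare cell $J$, in class $j$ say, apply Lemma 8 to the row $(h_{ij}-r_{iJ})_i$.

Give each pair of cells the smallest density proposed for it. Consider a good cell with its proposal from the first stage, or a spare cell with its proposal from the second. Its densities to good cells are exactly as it proposed, and its other densities are no larger. So it is isolated or has cautious surplus at least $\beta^2$.

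The first stage is charged at most $K\bar D+4K\beta$. In the second stage, the row of $J$ has deficit at most $d_j+\sum_ir_{iJ}n_i\mu_i^+$. Since $\sum_J\pi_Jr_{iJ}\le K(d_i+4\beta)$, this stage is charged at most
$$K\bar D+K^2\sum_in_i\mu_i^+d_i+O(K^2\beta).$$
Finally, $\mu_i^+\le(1+\mu_i)/2$. ∎

**Theorem 10.** *For fixed $\varepsilon,\delta>0$, each of MIAE and MIRE has a valid $\varepsilon$-private polynomial-time mechanism with cost at most $(\kappa^2+4\kappa)\mathrm{OPT}+\delta n^2$ for all large $n$.*

*Proof.* Build the model with a budget $\varepsilon_1<\varepsilon$ and with $\zeta=\beta^4/200$. Let $f$ be the densities from Lemma 9. Keep each edge of $H$ between cells $I\subseteq V_i$ and $J\subseteq V_j$ independently with probability $f_{IJ}/h_{ij}$, read as zero if $h_{ij}=0$. The nodes of isolated cells become isolated.

For any vectors $x^I\in[-1,1]^V$, one per cell, splitting into positive and negative parts in Theorem 7 gives
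$$\sum_i\sum_{I\subseteq V_i}\sum_{v\in I}\Big|x^I(\Gamma_H(v))-\sum_jh_{ij}\,x^I(V_j)\Big|\le8\zeta n^2.$$
Taking $x^I=\chi$ shows that $n^2\bar D$ and $n^2\bar D_+$ are within $9\zeta n^2$ of $D$ and $D_+$.

Next take $x^I_u=\chi_uf_{IJ}/h_{ij}$ for $u\in J$, and apply Hoeffding's inequality to the retained edges. With probability $1-o(1/n)$, the new surpluses differ from $n$ times their model values by at most $9\zeta n^2$ in total. So at most $27\zeta n/\beta^2<\beta^2n/4$ non-isolated nodes have surplus below $2\beta^2n/3$.

Use the remaining budget to estimate every new surplus to within $o(n)$. Isolate in $H$ each node whose estimate is below $\beta^2n/2$. Fewer than $\beta^2n/4$ nodes are newly isolated. Every other non-isolated node had surplus at least $\beta^2n/3$, so its surplus stays positive. The mechanism is therefore valid.

By Theorem 7, the random deletions cost at most $n^2$ times the model charge, plus $(\zeta+o(1))n^2$. The total cost is at most
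$$2KD+K^2D_++O(K^2\beta n^2)\le(K^2+4K)\mathrm{OPT}+O(K^2\beta n^2).$$
Since $\mathrm{OPT}\le n^2$, it suffices to take $\varepsilon_1$ close to $\varepsilon$ and $\beta$ small. ∎

## 5 Hardness

The lower bounds in this section need no complexity assumptions. For the multiplicative bounds, we fix a graph and draw the votes independently with means $\mu_u$, chosen so that blue is the strict majority with probability $1-o(1)$. Let $G'$ be the output of a valid $\varepsilon$-private mechanism, and put $\bar\sigma_u=\mathbb E[\sigma_u\mid G']$.

Fix a small rational $\gamma>0$. By privacy and independence, observing $G'$ changes the odds on a vote by a factor of at most $\exp(\varepsilon)$. Therefore
$$|\mu_u|\le\gamma\ \Longrightarrow\ |\bar\sigma_u|\le1/K,\qquad\text{where now } K=\frac{\kappa+\gamma}{1+\gamma\kappa}.\tag{4}$$
Note that $K\to\kappa$ as $\gamma\to0$. Also, by Jensen's inequality, every fixed set $S$ satisfies
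$$\mathbb E|\bar\sigma(S)-\mu(S)|\le\mathbb E|\sigma(S)-\mu(S)|\le\sqrt n.\tag{5}$$

The next lemma is a form of weak duality in which the dual variables may depend on the output.

**Lemma 11.** *Let $y_v\ge0$ be uniformly bounded and determined by $G'$. Put $\psi_{uv}=e_{uv}(y_u\bar\sigma_v+y_v\bar\sigma_u)$. The cost, averaged over the votes, is at least*
$$\mathbb E\Big[-\sum_vy_v\,\mu(\Gamma(v))-\sum_{uv}(\psi_{uv}-1)^+\Big]-o(n^2),$$
*where the second sum is over the pairs that may be altered.*

*Proof.* Validity gives $\mathbb E\sum_vy_v\sigma(\Gamma_{G'}(v))\ge-o(n^2)$. Conditioning on $G'$, we may replace $\sigma$ by $\bar\sigma$. If $F$ is the set of altered pairs, then
$$\sum_vy_v\bar\sigma(\Gamma_{G'}(v))=\sum_vy_v\bar\sigma(\Gamma(v))+\sum_{uv\in F}\psi_{uv}.$$
Now use $\psi_{uv}\le1+(\psi_{uv}-1)^+$ and (5). ∎

In the next two proofs, $N\to\infty$ through values that make all set sizes integral. Afterwards we let $\gamma\to0$.

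**Theorem 12.** *No valid $\varepsilon$-private mechanism for MIE has cost at most $\alpha D+o(n^2)$ with $\alpha<\kappa$. The price of secrecy for MIE is at least $2\kappa-1$.*

*Proof.* Let $V=X\cup Y\cup Z$ with $|Y|=|Z|=N$, and join $X$ completely to $Y$. The means are $0$ on $X$, $-\gamma/2$ on $Y$, and $\gamma$ on $Z$. Put $d=\gamma N/2$. Take $y=K$ on $X$ and $y=0$ elsewhere. By (4), $\psi_{uv}\le2$ for pairs inside $X$, and $\psi_{uv}\le1$ for all other pairs.

For the first claim, let $|X|=\gamma^2N$ and add no further edges. With high probability, $D=d|X|+o(n^2)$. Lemma 11 bounds the cost below by
$$Kd|X|-|X|^2/2-o(n^2)=(K-\gamma)d|X|-o(n^2).$$

For the second claim, let $X$ induce a complete bipartite graph with sides $X_1,X_2$ of size $2d$. With high probability, each side has $d+o(n)$ nodes of each colour. Add all blue pairs within each side, and remove all edges between red nodes of opposite sides. This leaves total deficit $o(n^2)$. By Observation 2, $\mathrm{OPT}\le2d^2+o(n^2)$.

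For $u\in X$, put $a_u=(1+K\bar\sigma_u)/2\in[0,1]$. A pair within one side has
$$(\psi_{uv}-1)^+=(2a_u+2a_v-3)^+\le a_ua_v.$$
Likewise, an edge between the sides has $(\psi_{uv}-1)^+\le(1-a_u)(1-a_v)$. By (5), $a(X_i)=d+o(n)$ with high probability. So these terms sum to at most $2d^2+o(n^2)$ in expectation. By Lemma 11, the cost is at least
$$4Kd^2-2d^2-o(n^2)=(2K-1)\cdot2d^2-o(n^2).\qquad∎$$

**Theorem 13.** *The price of secrecy is at least $\kappa^2$ for both MIRE and MIAE.*

*Proof.* For MIRE, take sets $X,Y,W$ of size $N$ and a set $Z$ of size $(1-2\gamma)N/\gamma$. The nodes of $X\cup W$ are blue, and those of $Y\cup Z$ have mean $-\gamma$. Make $W$ a clique, and completely join $X$ to $Y$, $Y$ to $Z$, and $Z$ to $W$. The mean surpluses on $X,Y,Z,W$ are respectively
$$-\gamma N,\qquad2\gamma N,\qquad(1-\gamma)N,\qquad2\gamma N-1.$$

Delete each edge between $X$ and a red node of $Y$ with probability $2\gamma/(1+\gamma)+N^{-1/3}$. With high probability, this frees $X$ and leaves every other surplus positive. Hence $\mathrm{OPT}\le\gamma N^2+o(n^2)$ with high probability.

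Take $y=K+K^2$ on $X$, take $y_u=K(1-K\bar\sigma_u)/2\in[0,K]$ for $u\in Y$, and take $y=0$ elsewhere. For an edge between $u\in Y$ and $X$, put $t=-K\bar\sigma_u\le1$. Then
$$\psi=(1+K)t-K(1+t)/2\le1.$$
Edges between $Y$ and $Z$ have $\psi\le1$ by (4), and the remaining edges have $\psi=0$. Since $\mathbb E\,y(Y)=NK(1+K\gamma)/2$, Lemma 11 bounds the cost below by
$$\gamma N^2\big(K+K^2-K(1+K\gamma)\big)-o(n^2)=(1-\gamma)K^2\cdot\gamma N^2-o(n^2).$$

For MIAE, add $(1+\gamma)N+\lceil N^{2/3}\rceil$ isolated red nodes. Then complement the graph and reverse every colour. With high probability, blue now wins by $\Theta(N^{2/3})$. Complementing and reversing adds $\sigma(V\setminus v)$ to the surplus of each $v$, an amount that is non-negative and $o(n)$. It also turns removals into additions with the same effects. Both bounds therefore carry over, with $y$ defined from the original colours. ∎

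Finally, we show that the additive term is necessary, in sparse and dense networks alike.

**Theorem 14.** *Fix $\varepsilon>0$ and $\alpha\ge1$. There is $c>0$ with the following property. For every large perfect square $k$, every integer $b\ge1$ and every valid $\varepsilon$-private mechanism for MIE, some input with a strict blue majority, $n=\Theta(bk)$ and $m=\Theta(nk)$ has cost at least $\alpha D+c\sqrt{nm}$.*

*Proof.* Let $\lambda=\lceil8\alpha\rceil$. We will choose constants $L$, $q$ and $r\ge2q$, in that order. The network consists of $b$ independent random blocks, each with three types of node.

- **Voters:** a set $[k]\times[q]$. For a uniformly random $x\in[q]^k$, the voters $(i,x_i)$ are red and the others are blue.
- **Fixed nodes:** $qk$ red nodes and $k+\lambda\sqrt k$ blue nodes.
- **Observers:** $N=rk$ blue nodes. An observer $v$ is adjacent to the voter $(i,j)$ if $A_{vij}=1$, where the $A_{vij}$ are independent fair bits. It is adjacent to as many fixed red nodes as voters, and to every fixed blue node.

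There are no other edges. Blue is the strict majority, and only observers can be under illusion. The surplus of an observer is $\lambda\sqrt k-\xi_v(x)$, where $\xi_v(x)=\sum_i(2A_{vix_i}-1)$. Since $(\xi-t)^+\le\xi^2/(4t)$ for $t>0$,
$$\alpha\,\mathbb ED\le\frac{\alpha bN\sqrt k}{4\lambda}\le\frac{bN\sqrt k}{32}.\tag{6}$$

Consider one block. Say that $x$ *hits* $v$ if $\xi_v(x)\ge(\lambda+1)\sqrt k$. A hit observer needs at least $\sqrt k$ incident alterations. Let $\phi(A)$ be the maximum, over sets of at least $N/2$ observers, of the fraction of vectors $x$ that hit no member of the set. We claim that
$$\mathbb E\,\phi(A)\le\phi_0:=\exp(-2\varepsilon k)/4.\tag{7}$$

Draw $x^1,\dots,x^L$ independently. Then $\mathbb E[\phi(A)^L]$ is at most the probability that at least $N/2$ observers are hit by none of them. By Jensen's inequality, it suffices to bound this probability by $\phi_0^L$.

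By the central limit theorem, for large $k$ a sum of between $k/2$ and $k$ fair signs exceeds $(\lambda+2)\sqrt k$ with probability at least some $p_0=p_0(\lambda)>0$. Choose $L$ with $(1-p_0)^L\le1/8$.

Call an index $i$ *crowded* if two of $x_i^1,\dots,x_i^L$ coincide. More than $k/(8L)$ indices are crowded with probability at most $2^k(L^2/q)^{k/(8L)}$. For a large constant $q$, this is at most $\phi_0^L/2$.

Now fix vectors with at most $k/(8L)$ crowded indices, and fix an observer $v$. By Chebyshev's inequality, with probability at least $7/8$ the crowded indices contribute at least $-\sqrt k$ to every $\xi_v(x^\ell)$. The uncrowded contributions are independent for different $\ell$. With probability at least $7/8$, one of them exceeds $(\lambda+2)\sqrt k$. So $v$ is hit with probability at least $3/4$, independently of the other observers. By Hoeffding's inequality, at least half the observers escape with probability at most $\exp(-N/8)$. For a large constant $r$, this is at most $\phi_0^L/2$, which proves (7).

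Call an output *lazy* if at least $N/2$ observers of the block have fewer than $\sqrt k$ incident alterations. Fix the network, the colours in the other blocks, and a reference vector $x^0$. A given lazy output eliminates illusion for at most a fraction $\phi(A)$ of the vectors $x$. The colourings for $x$ and $x^0$ differ in at most $2k$ votes. So the probability of that output under $x$ is at most $\exp(2\varepsilon k)$ times its probability under $x^0$.

Summing over the lazy outputs and using (7), the output is both lazy and illusion-free with probability at most $1/4$. By validity, it is then non-lazy with probability at least $1/4$. In that case the observers of the block are endpoints of alterations at least $N\sqrt k/2$ times. Each alteration has two endpoints, so summing over the blocks gives an average cost of at least $bN\sqrt k/16$.

By (6), on some input the cost exceeds $\alpha D$ by at least $bN\sqrt k/32=\Omega(\sqrt{nm})$. ∎

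## 6 Conclusion

Majority illusion can be completely eliminated, with high probability, by a planner who sees only noisy ballots. When edges may be both added and removed, a unit of deficit costs $\coth(\varepsilon/2)$ alterations in the worst case. Restricting the planner to one operation raises the price of secrecy from about $4/\varepsilon$ to about $4/\varepsilon^2$ for small $\varepsilon$.

Two questions remain. The first is to find the exact price for each fixed $\varepsilon$. For MIE, our bounds leave an interval of length at most one. The second concerns sparse networks, on which Theorem 10 says nothing useful. We do not know whether its additive term $\delta n^2$ can be replaced by $O(\mathcal E)$.
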